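\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newcommand{\M}{{\cal M}}
\newcommand{\BQED}{\hfill\hbox{\rule{8pt}{8pt}}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Itoh--Watanabe Threshold\\[4pt]
for Weighted Random Popular Matchings}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Each of $n$ applicants ranks all of $m\ge n$ items in an independent, uniformly random order. A matching of applicants to items is {\it popular\/} if no other matching beats it in a weighted vote of the applicants. Itoh and Watanabe considered two categories of applicants, each a constant fraction of the whole, with weights $w_1\ge 2w_2$. They proved that a popular matching exists with probability $o(1)$ if $m/n^{4/3}=o(1)$, and with probability $1-o(1)$ if $n^{4/3}/m=o(1)$. We give a short proof of both statements from the definition of popularity. The first reduces to the birthday problem, and the second follows from an explicit assignment rule and one union bound over pairs of applicants. Our proof of the first needs only $w_1>w_2$. Our proof of the second works for any number of categories, of any sizes, provided that $w_i\ge 2w_{i+1}$ for all $i$.\bigskip

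\noindent{\bf Key Words:} Weighted Popular Matchings, Random Preferences, Birthday Problem.

\section{Introduction}

Let $A$ be a set of $n$ applicants and let $I$ be a set of $m\ge n$ items. Every applicant has a {\it preference list\/}. In this paper all lists are complete and strict, that is, they are linear orders of $I$. The applicants fall into nonempty {\it categories\/} $A_1,\ldots,A_k$ of sizes $n_1,\ldots,n_k$, and a member of $A_i$ has weight $w_i$, where $w_1>\cdots>w_k>0$.

A {\it matching\/} is an injection $\M:A\to I$. In a vote between two matchings, each applicant supports the one that gives it the better item, and abstains if both give it the same item. A matching is {\it more popular\/} than another if its supporters have the larger total weight. We call $\M$ a {\it $k$-weighted popular matching\/}, or simply {\it popular\/}, if no matching is more popular than $\M$. Such a matching need not exist. The question is how large $m$ must be for one to exist in a {\it random instance\/}, in which the lists are independent and uniformly distributed.

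\subsection{Known Results}

Popularity goes back to G\"ardenfors \cite{G}. Abraham, Irving, Kavitha, and Mehlhorn \cite{AIKM} described the popular matchings for $k=1$ by means of two items per applicant, its $f$-item and its $s$-item. Mestre \cite{Me} extended these notions to all $k$. He showed that popular matchings satisfy a condition called well-formedness, and that this condition suffices when $w_i\ge 2w_{i+1}$ for all $i$.

For random instances with $k=1$, Mahdian \cite{Ma} located the threshold at $m\approx1.42n$. Ruangwises and Itoh \cite{RI} later treated incomplete lists. For $k=2$, $w_1\ge2w_2$, and $n_1=\delta n$ with a constant $0<\delta<1$, Itoh and Watanabe \cite{IW} showed that the threshold has order $n^{4/3}$. They also stated their lower bound for $k>2$ and asked for an upper bound in that case. (All our comparisons are with the arXiv version of \cite{IW}.)

Their proof is the only earlier one that we know. It starts from Mestre's characterization, translates it into an orientation problem on a graph, and characterizes the solvable cases by three families of forbidden subgraphs. The lower bound is then a second moment computation over quadruples of applicants, with eight overlap cases. The upper bound counts cycles and paths of all lengths.

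\subsection{Main Results}

We prove the following two statements, in which $n\to\infty$.\medskip

\noindent{\bf Theorem \ref{thm-lower}:}
Let $k\ge2$, $n_1,n_2=\Omega(n)$, and $m\ge n$. If $m/n^{4/3}=o(1)$, then the probability that a random instance admits a popular matching is $o(1)$.\medskip

\noindent{\bf Theorem \ref{thm-upper}:}
Let $w_i\ge2w_{i+1}$ for $1\le i<k$. If $n^{4/3}/m=o(1)$, then the probability that a random instance admits a popular matching is $1-o(1)$, uniformly in $k$ and in $n_1,\ldots,n_k$.\medskip

The case $k=2$ contains Theorems 4.1 and 5.1 of \cite{IW}, and Theorem \ref{thm-upper} for $k>2$ answers the question asked there. We keep $k$ general because the argument is no shorter for $k=2$.

Informally, about $n^2/m$ applicants face competition for their $s$-items, and what matters is whether these applicants have distinct $f$-items. This is a birthday problem, whose answer changes when $n^2/m$ is about $\sqrt m$, that is, when $m$ is about $n^{4/3}$. To make this precise we use a necessary condition and a slightly stronger sufficient condition in place of an exact characterization, so no graph is needed. For the lower bound we select applicants who face competition {\it before\/} looking at their $f$-items, which removes the overlap analysis. The only outside fact used is Chebyshev's inequality, applied to a binomial variable. In particular, we prove the parts of Mestre's characterization that we need.

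\section{Preliminaries}

We use the $f$-items and $s$-items of \cite{AIKM,Me}. Put $R_0=I$. For $i=1,\ldots,k$ in turn and for $x\in A_i$, let
\begin{align*}
f(x)&=\text{the item of $R_{i-1}$ that $x$ ranks highest}, & F_i&=f(A_i),\qquad R_i=R_{i-1}-F_i,\\
s(x)&=\text{the item of $R_i$ that $x$ ranks highest}.
\end{align*}
The sets $F_i$ are disjoint, and we write $F$ for their union. Note that $s(x)\ne f(x)$ and $|R_i|\ge m-(n_1+\cdots+n_i)$. Thus all these items exist, except possibly $s(x)$ for $x\in A_k$ when $m=n$, which we never use.

\begin{df}
The sets of {\sf blocked} and of {\sf contested} applicants are, respectively,
\[
B=\{x\in A_1: s(x)\in F_2\},\qquad
C=\{x\in A: s(x)\in\{f(z),s(z)\}\text{ for some }z\ne x\}.
\]
\end{df}

Allowing applicants to stay unmatched would not change which matchings are popular. Indeed, as $m\ge n$, a partial matching extends to all of $A$, and the extension helps every unmatched applicant and harms nobody.

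\section{Existence Conditions for the $k$-Weighted Popular Matching Problem}

We begin with the necessary condition. It is a consequence of \cite[Theorem 1]{Me}, and the two exchanges below come from Mestre's proof. Two blocked applicants with the same $f$-item are essentially the obstruction $G_1'$ of \cite{IW}.

\begin{lemma}\label{lem-necessary}
Let $k\ge2$. If a popular matching exists, then $f$ is injective on $B$.
\end{lemma}
{\bf Proof:}
Let $\M$ be popular. Say that an applicant $a$ {\it holds\/} $\M(a)$ and {\it wants\/} every item that it ranks above $\M(a)$.
\begin{itemize}
\item[(i)] {\it An item wanted by some $a\in A_1$ is held by a member of $A_1$.}
Otherwise give it to $a$ and move its holder, if any, to $\M(a)$. This change has weight at least $w_1$ in favor and at most $w_2$ against.
\item[(ii)] {\it If $z\in A_1$ and some $a\in A$ wants $\M(z)$, then $\M(z)=f(z)$.}
Otherwise move $a$ to $\M(z)$ and $z$ to $f(z)$, and if a third applicant held $f(z)$, move it to $\M(a)$. This change has weight more than $w_1$ in favor and at most $w_1$ against.
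\end{itemize}
By (i) and (ii), an item $p$ wanted by a member of $A_1$ is held by some $z\in A_1$ with $f(z)=p$, and in particular $p\in F_1$. Moreover, every $p\in F_1$ is held by such a $z$, because an applicant whose $f$-item is $p$ either holds $p$ or wants it.

It suffices to show that $\M(x)=f(x)$ for all $x\in B$. Suppose that this fails for $x$. Then $\M(x)\notin F_1$. Also $x$ does not want $s(x)$, since $s(x)\notin F_1$. Hence $\M(x)=s(x)$. As $x\in B$, this item equals $f(y)$ for some $y\in A_2$. Now $y$ holds a different item outside $F_1$, so $y$ wants $\M(x)$. This contradicts (ii). \BQED\medskip

For the sufficient condition we write down a matching. Its popularity is a case of \cite[Observation 3]{Me}. We check it directly with item prices, a standard device from linear programming duality; see Kanaya and Takazawa \cite{KT} for the corresponding prices when $k=1$.

\begin{lemma}\label{lem-sufficient}
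Let $m>n$ and $w_i\ge2w_{i+1}$ for $1\le i<k$. If $f$ is injective on $C$, then a popular matching exists.
\end{lemma}
{\bf Proof:}
Give each $p\in F$ to an applicant whose $f$-item is $p$, choosing the contested one if there is one. Give every remaining applicant its $s$-item. No remaining applicant is contested, so this defines a matching $\M$, and $\M$ uses all of $F$.

Set the price $\pi(p)=w_i$ for $p\in F_i$ and $\pi(p)=0$ for $p\notin F$. Let $x\in A_i$. If $\M(x)=f(x)$, then this item costs $w_i$, while any item that $x$ ranks higher lies in $F_1\cup\cdots\cup F_{i-1}$ and costs at least $2w_i$. If $\M(x)=s(x)$, then this item costs $0$, because $x$ is uncontested, while any item that $x$ ranks higher lies in $F_1\cup\cdots\cup F_i$ and costs at least $w_i$. In both cases a better item costs at least $w_i$ more than $\M(x)$, and a worse item costs at most $w_i$ less. So for any matching $\M'$, the weight supporting $\M'$ minus the weight supporting $\M$ is at most
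\[
\sum_{x\in A}\pi(\M'(x))-\sum_{x\in A}\pi(\M(x)).
\]
This is at most $0$, since $\M$ uses every item of positive price. \BQED\medskip

In a random instance, $f$ and $s$ can be sampled in stages, as observed in \cite[Section 3]{IW} for $k=2$.

\begin{lemma}\label{lem-sampling}
In a random instance the following hold.
{\rm (1)} Given $f$ on $A_1\cup\cdots\cup A_{i-1}$, the items $f(x)$, $x\in A_i$, are independent and uniform on $R_{i-1}$.
{\rm (2)} Given all of $f$, the items $s(x)$ are independent, and $s(x)$ is uniform on $R_i$ for $x\in A_i$.
\end{lemma}
{\bf Proof:}
Part (1) holds because the given values, and hence $R_{i-1}$, depend only on the lists of the earlier categories. For (2), prescribing $f$ fixes all the sets $R_i$ and imposes one condition on each list: $x\in A_i$ must rank the prescribed item $f(x)$ first within $R_{i-1}$. The lists therefore remain independent. Since $R_i\subseteq R_{i-1}-\{f(x)\}$, the condition on the list of $x$ is invariant under permutations of $R_i$, so $s(x)$ is uniform on $R_i$. \BQED

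\section{Lower Bounds for the $k$-Weighted Popular Matching Problem}

The set $B$ depends on $f$, so the birthday estimate does not apply to it directly. We apply the estimate to a set $B'$ that is independent of $f$ and is almost always contained in $B$.

\begin{thm}\label{thm-lower}
Let $k\ge2$, $n_1,n_2=\Omega(n)$, and $m\ge n$. If $m/n^{4/3}=o(1)$, then the probability that a random instance admits a popular matching is $o(1)$.
\end{thm}
{\bf Proof:}
By Lemma \ref{lem-necessary}, it is enough to bound the probability that $f$ is injective on $B$.

First, $F_2$ is rarely small. If $|F_2|\le n_2/4$, then $f(A_2)=f(Y)$ for some $Y\subseteq A_2$ with $|Y|\le n_2/4$. Fix a set $Y$ of such a size and condition on the values of $f$ on $A_1\cup Y$. Since $|R_1|\ge m-n_1\ge n_2$, the items $f(y)$, $y\in A_2-Y$, fall in $f(Y)$ independently with probability at most $1/4$ each. Summing over $Y$ gives
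\begin{equation}\label{eq-F2}
\Pr\bigl[\,|F_2|\le n_2/4\,\bigr]\le 2^{n_2}\,4^{-3n_2/4}=2^{-n_2/2}.
\end{equation}

Next, take variables $U_x$, $x\in A_1$, uniform on $(0,1]$ and independent of each other and of $f$. Given $f$, number the items of $R_1$ from $1$ to $|R_1|$ with those of $F_2$ first, and let $s(x)$ be item number $\lceil U_x|R_1|\rceil$. By Lemma \ref{lem-sampling}, this gives the pair $(f,B)$ its correct distribution. Put
\[
B'=\{x\in A_1: U_x\le n_2/(4m)\}.
\]
Every $x\in B'$ has $U_x|R_1|\le n_2/4$. Hence $B'\subseteq B$ whenever $|F_2|>n_2/4$.

The size of $B'$ is binomial with mean $\mu=n_1n_2/(4m)$ and variance at most $\mu$, so Chebyshev's inequality gives $\Pr[\,|B'|<\mu/2\,]\le4/\mu$. Given $B'$, the $f$-items of its $b=|B'|$ members are independent and uniform on $I$. They are therefore distinct with probability
\begin{equation}\label{eq-birthday}
\prod_{j=0}^{b-1}\Bigl(1-\frac jm\Bigr)\le e^{-b(b-1)/(2m)}.
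\end{equation}
By assumption $\mu^2/m=\Omega(n^4/m^3)\to\infty$. In particular $\mu\to\infty$, and once $\mu\ge4$, the inequality $b\ge\mu/2$ implies $b(b-1)\ge\mu^2/8$. Thus (\ref{eq-F2}) and (\ref{eq-birthday}) yield
\[
\Pr[\,f\text{ is injective on }B\,]\le 2^{-n_2/2}+\frac4\mu+e^{-\mu^2/(16m)},
\]
and all three terms are $o(1)$. \BQED

\section{Upper Bounds for the $k$-Weighted Popular Matching Problem}

The condition of Lemma \ref{lem-sufficient} can fail only at a pair of applicants, so one union bound suffices.

\begin{thm}\label{thm-upper}
Let $w_i\ge2w_{i+1}$ for $1\le i<k$. If $n^{4/3}/m=o(1)$, then the probability that a random instance admits a popular matching is $1-o(1)$, uniformly in $k$ and in $n_1,\ldots,n_k$.
\end{thm}
{\bf Proof:}
Let $r=m-n$, which is positive for large $n$. Every $R_i$ has at least $r$ items. Fix applicants $x\ne x'$. If their categories differ, then $f(x)\ne f(x')$. Otherwise $\Pr[f(x)=f(x')]\le1/r$ by Lemma \ref{lem-sampling}(1).

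Now condition on $f$ and on $s(z)$ for all $z\ne x,x'$, and let $T$ be the set of the at most $2n$ items so revealed. If $x$ and $x'$ are both contested, then either $s(x)=s(x')$, or both $s(x)$ and $s(x')$ lie in $T$. By Lemma \ref{lem-sampling}(2), this has conditional probability at most $1/r+(2n/r)^2$. Summing over pairs,
\[
\Pr[\,f\text{ is not injective on }C\,]\le\binom n2\,\frac1r\left(\frac1r+\frac{4n^2}{r^2}\right)
\le\frac{n^2}{2r^2}+\frac{2n^4}{r^3}.
\]
The right side depends only on $n$ and $m$, and it is $o(1)$ since $r/n^{4/3}\to\infty$. Lemma \ref{lem-sufficient} completes the proof. \BQED

\section{Concluding Remarks}

Suppose that $m\ge n$, that the two heaviest categories have size $\Omega(n)$, and that $w_i\ge2w_{i+1}$ for all $i$. Then Theorems \ref{thm-lower} and \ref{thm-upper} place the threshold at order $n^{4/3}$ for every $k\ge2$. The factor $2$ between consecutive weights enters only through the prices in Lemma \ref{lem-sufficient}. We have not addressed upper bounds for weights that are closer together, or the limiting probability when $m/n^{4/3}$ tends to a positive constant.

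\begin{thebibliography}{9}
\bibitem{AIKM} D.J. Abraham, R.W. Irving, T. Kavitha, and K. Mehlhorn. Popular Matchings. In {\it Proc. of the 16th ACM-SIAM Symposium on Discrete Algorithms}, pp.~424--432, 2005.

\bibitem{G} P. G\"ardenfors. Match Making: Assignments Based on Bilateral Preferences. {\it Behavioral Science}, 20:166--173, 1975.

\bibitem{IW} T. Itoh and O. Watanabe. Weighted Random Popular Matchings. arXiv:0710.5338, 2007. Journal version: {\it Random Structures \& Algorithms}, 37(4):477--494, 2010.

\bibitem{KT} Y. Kanaya and K. Takazawa. On the Equivalence of the Graph-Structural and Optimization-Based Characterizations of Popular Matchings. arXiv:2508.00349, 2025.

\bibitem{Ma} M. Mahdian. Random Popular Matchings. In {\it Proc. of the 7th ACM Conference on Electronic Commerce}, pp.~238--242, 2006.

\bibitem{Me} J. Mestre. Weighted Popular Matchings. In {\it Proc. of the 33rd International Colloquium on Automata, Languages and Programming}, LNCS 4051, pp.~715--726, 2006. Statements are numbered as in arXiv:0707.0546.

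\bibitem{RI} S. Ruangwises and T. Itoh. Random Popular Matchings with Incomplete Preference Lists. {\it Journal of Graph Algorithms and Applications}, 23(5):815--835, 2019.
\end{thebibliography}

\end{document}
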